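# SOLVING SMOOTH SEMILINEAR EQUATIONS FROM OBSERVED PATHS AT THE MONTE CARLO RATE: UNKNOWN TIME-HOMOGENEOUS ELLIPTIC DIFFUSIONS ON A TORUS OF ANY DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semilinear PDE, or a discrete dynamic programming equation, driven by a diffusion on the $d$-dimensional torus. The diffusion is known only through $M$ observed paths. It is time-homogeneous and uniformly elliptic, with an unknown Hölder diffusion matrix and an unknown bounded measurable drift. The non-linearity is smooth in the solution and does not involve its gradient. We prove that, in every dimension, the initial value of the solution (averaged over the initial law of the paths) can be estimated with mean squared error $(\sigma^2+o(1))/M$. The estimator satisfies a central limit theorem, and $\sigma^2$ is bounded independently of the dimension. The main tool is a signed resampler which unfolds a branching trajectory along a single observed path. Time homogeneity is essential: for bounded time-dependent drifts, the minimax mean squared error can be as large as a constant times $M^{-16/(d+4)}$. The results are asymptotic in $M$ for fixed $d$, and concern the amount of data rather than the computational cost.

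**Key words.** dynamic programming equations, semilinear PDEs, resampling methods, non-linear functionals, curse of dimensionality

**AMS subject classifications.** 62G05, 62G09, 62M05, 65C30

## 1. Introduction

Many non-linear evolution problems reduce to a backward equation along a Markov process $X$:

$$Y_t=\mathbb E\Big[g(X_1)+\int_{(t,1)}f(s,X_s,Y_s)\,\mu(\mathrm ds)\ \Big|\ X_t\Big],\qquad 0\le t<1. \tag{1.1}$$

If $\mu$ is the Lebesgue measure, (1.1) represents a semilinear parabolic PDE. If $\mu$ has finite support, it is a discrete dynamic programming equation.

Gobet, Liu and Zubelli [7] asked how to solve such equations when the model is unknown and the only information is a *root sample* of $M$ observed paths. Their resampler restarts an observed path from any point, and the statistical term in their quadratic error bounds is of order $1/M$, up to a logarithm. It requires *noise extraction*: $X$ must be a known function of its starting point and of a noise that can be read from the data. This holds for Lévy processes, and for Ornstein–Uhlenbeck processes with known mean reversion. It fails when the coefficients are unknown functions of the state. In their reaction-diffusion example, the medium is accordingly the same everywhere.

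Without noise extraction, the usual methods estimate an unknown function along the way: a conditional expectation [8], a transition density [5], or a transition kernel [1]. At fixed smoothness, nonparametric rates deteriorate with the dimension. The theory of non-linear functionals suggests that this loss cannot be avoided. Even the integral of a squared density can be estimated at the rate $M^{-1/2}$ only if the density has $d/4$ derivatives [2, 3, 14].

The difficulty has a simple probabilistic form. The solution of a non-linear equation is an expectation over *branching* trajectories [9, 12]. Observed paths never branch, and in high dimension they do not meet either.

We show that, for time-homogeneous elliptic diffusions, branching is not needed. Two ideas are involved.

1. A piece of path carries the same information whenever it occurs. The pieces of a tree can therefore be visited one after another by a single path. If they are ordered according to their spatial scales, the importance weight is only a power of $\log M$.
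2. The moves between pieces follow the unknown dynamics, which creates a bias. We rewrite the problem in terms of *probes*, which are statistics centred given both endpoints of a piece. The bias is then of strictly higher order than the quantity being estimated, and it can be removed by induction.

Our contributions are as follows.

- Near a reference model, every tree-shaped functional of the transition kernels agrees, to any prescribed order, with the expectation of a functional of one path (Theorem 3.2).
- For an unknown time-homogeneous elliptic diffusion on the torus, and $f$ smooth in $Y$, we estimate $\mathbb E[Y_0]$ at the rate $M^{-1/2}$ in every dimension (Theorem 4.1). Any positive Hölder exponent of the diffusion matrix suffices, and the drift need only be bounded. There is no approximation error and no logarithmic loss.
- In high dimension, this rate is impossible if the drift may depend on time (Theorem 5.1). It is also impossible for pointwise estimation of the intermediate value functions (Proposition 5.2).

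To our knowledge, the Monte Carlo rate was not previously known for non-linear equations and this class of models in arbitrary dimension. The scheme of a pilot estimate, a Taylor expansion and sample splitting comes from [3, 14], as does the random-sign method of Theorem 5.1. Ordering edges by scale is in the spirit of Hepp's sectors [10]. The probes are motivated by the description of what bridges reveal about a drift [4].

Our results complement those of [7] and do not contain them. We do not treat optimal stopping, gradient-dependent non-linearities, jumps or non-periodic media. The $o(1)$ term depends on $d$, and we make no claim for small $M$.

Section 2 describes the setting and the algorithm. Section 3 constructs the resampler, Section 4 contains the convergence analysis, and Section 5 gives the lower bounds. Kernel estimates and the pilot model are treated in the Appendix.

## 2. Setting and the general algorithm

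**2.1. The equation.** The state space is $\mathbb T=\mathbb R^d/\mathbb Z^d$, with distance $|x-y|$.

ASSUMPTION 2.1 (Equation). *The measure $\mu$ on $(0,1)$ is either the Lebesgue measure or a finite positive measure with finite support. The functions $g(x)$ and $f(t,x,y)$ are known, Borel and bounded. Moreover, $f$ is $C^\infty$ in $y$, and each derivative $\partial_y^jf$ is bounded.*

After cutting $f$ off outside the range of the solution, this covers the Fisher–KPP equation with $0\le g\le1$. It also covers one-step equations $Y_i=\mathbb E[g_i(X_{i+1},Y_{i+1})\mid X_i]$ with $g_i$ smooth in $y$ in the same sense: take unit atoms and $f=g_i(x,y)-y$.

Let $I=[0,1)$ in the Lebesgue case. Otherwise, let $I$ consist of $0$ and the atoms of $\mu$. If $(P_t)$ is the semigroup of $X$, set

$$(\mathbf Pv)_t=\int_{(t,1)}P_{s-t}v_s\,\mu(\mathrm ds),\qquad t\in I.$$

We abbreviate $f(t,x,v_t(x))$ to $f(v)$. Then $Y_t=y_t(X_t)$, where $y$ is the unique bounded solution of

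$$y=P_{1-\cdot}\,g+\mathbf Pf(y). \tag{2.1}$$

**2.2. Model and root sample.** We use the same letter for an operator and its density. Let $\mathsf g_A$ be the periodized centred Gaussian density with covariance $A$, and write $\mathsf g_t=\mathsf g_{t\,\mathrm{Id}}$. Fix $\alpha\in(0,1]$ and $\Lambda\ge1$.

ASSUMPTION 2.2 (Model). *$X$ is a continuous time-homogeneous Markov process whose semigroup belongs to the following class $\mathcal M$. There is a symmetric matrix field $a$, with $\Lambda^{-1}\le a\le\Lambda$ and $|a(x)-a(y)|\le\Lambda|x-y|^\alpha$, such that for $0<t\le1$,*

$$\Lambda^{-1}\mathsf g_{t/\Lambda}(y-x)\le P_t(x,y)\le\Lambda\,\mathsf g_{\Lambda t}(y-x), \tag{2.2}$$

$$|P_t(x,y)-\mathsf g_{ta(y)}(y-x)|\le\Lambda\,t^{\alpha/2}\,\mathsf g_{\Lambda t}(y-x). \tag{2.3}$$

EXAMPLE 2.3. Let $\mathrm dX_t=b(X_t)\mathrm dt+a^{1/2}(X_t)\mathrm dW_t$ have periodic coefficients, with $b$ bounded and measurable, and $a$ uniformly elliptic and $\alpha$-Hölder. On $\mathbb R^d$, the transition density has two-sided Gaussian bounds [13]. It is also the sum of its parametrix series. The first term is the Gaussian density frozen at $y$, and the others add up to at most $Ct^{\alpha/2}$ times a Gaussian density [6, 11]. Summing over $\mathbb Z^d$ gives Assumption 2.2, with $\Lambda$ depending only on $d$, $\alpha$ and the bounds on the coefficients.

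ASSUMPTION 2.4 (Data). *We observe $M$ independent copies $X^1,\dots,X^M$ of $(X_t)_{0\le t\le1}$. The initial law $\nu$ is arbitrary. The constants $\alpha,\Lambda$ are known, whereas $P$ and $\nu$ are not.*

The target is $\Psi=\int y_0\,\mathrm d\nu$. When all paths start at a point $o$, this is $y_0(o)$.

**2.3. A pilot model.** For a kernel $R$, put

$$\|R\|=\max\Big(\sup_x\int|R(x,y)|\,\mathrm dy,\ \sup_y\int|R(x,y)|\,\mathrm dx\Big).$$

This norm is submultiplicative, and $\|P_t\|\le\Lambda$ for $t\le1$. We only need a pilot with some polynomial accuracy, however poor.

PROPOSITION 2.5. *Let $\gamma=\alpha^2/(128d(d+3))$. From $\lfloor M/\log M\rfloor$ root paths one can select $S\in\mathcal M$ such that, for $M\ge M_0(d,\alpha,\Lambda)$,*

$$\mathbb P\Big(\sup_{0<t\le1}\|P_t-S_t\|>M^{-\gamma}\Big)\le e^{-M^{1/3}}.$$

The proof is in the Appendix. We write $\bar y$ for the solution of (2.1) with $S$ in place of $P$.

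**2.4. Linearization and algorithm.** Let $z$ be a bounded guess for $y$. Put $\beta=\partial_yf(z)$ and $R_z(h)=f(z+h)-f(z)-\beta h$. Define

$$H_z(X)=\mathcal E_1\,g(X_1)+\int\mathcal E_t\,\big(f(z)-\beta z\big)(t,X_t)\,\mu(\mathrm dt).$$

Here $\mathcal E_t=\exp\int_0^t\beta_s(X_s)\,\mathrm ds$ in the Lebesgue case, and $\mathcal E_t=\prod_{s<t}(1+\beta_s(X_s)\mu\{s\})$ otherwise.

The operator $(\mathbf P\beta)^j$ has norm at most $C^j/j!$ on bounded functions. Solving (2.1) by the corresponding Neumann series and using the Markov property gives

$$\Psi=\mathbb E[H_z(X)]+\mathcal R_z(y-z),\qquad \mathcal R_z(h):=\int\big[(\mathrm{Id}-\mathbf P\beta)^{-1}\mathbf PR_z(h)\big]_0\,\mathrm d\nu. \tag{2.4}$$

The first term is an ordinary expectation. The second is quadratic in $y-z$, and in high dimension it is too large to be dropped. The resampler will estimate it.

**Algorithm 1.** *Single-path resampling.*

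1. Split the root sample into two parts of size $\lfloor M/\log M\rfloor$ and a third part containing the remaining paths.
2. From the first part, select the pilot $S$, and solve for $\bar y$.
3. From the second part, estimate the means of $y_t-\bar y_t$ on a family of strata. Add them to $\bar y_t$ to obtain $z_t$.
4. Using $S$ and $z$, build a path functional $F$ whose expectation approximates $\mathcal R_z(y-z)$.
5. Return the average $\widehat\Psi$ of $H_z+F$ over the third part.

Steps 3 and 4 are specified in Subsection 4.3.

## 3. Unfolding a tree along one path

**3.1. Standing notation.** Fix $S\in\mathcal M$, an integer $K\ge1$ and a small $\eta>0$. Set

$$L=\log(1/\eta),\qquad E_t=P_t-S_t,\qquad \mathcal U=\Big\{P\in\mathcal M:\sup_{0<t\le1}\|E_t\|\le\eta\Big\}.$$

An object is *known* if it does not depend on $P\in\mathcal U$. Constants $C$, and the threshold below which $\eta$ is small, depend only on $d,\alpha,\Lambda,K$ and a bound on the size of the trees considered. In Section 4 they may also depend on the equation.

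We write $u\lesssim v$ for $|u|\le L^Cv$. A quantity is *negligible* if it is $\lesssim\eta^K$ uniformly on $\mathcal U$. For this purpose kernels are measured in $\|\cdot\|$ and functions in the supremum norm.

Let $|B_\rho|$ be the volume of a ball of radius $\rho$ in $\mathbb T$, and put

$$\chi_\rho(x,y)=|B_\rho|^{-1}\mathbf 1_{|x-y|\le\rho},\qquad T(\rho)=\min(\rho^2,1/\log L).$$

Note that $\|\chi_\rho\|=1$. The bounds (2.2) have two consequences.

- **(T)** For $t\le1$, the part of $P_t$ or $S_t$ on $\{|x-y|>L\sqrt t\}$ has norm at most $Ce^{-L^2/C}$. The remaining part is $\lesssim\chi_{L\sqrt t}$.
- **(L)** If $T(\rho)\le t\le CT(\rho)$ and $|x-y|\le C\rho$, then $1/S_t(x,y)\lesssim|B_\rho|$.

For (L), the case $\rho^2\le1/\log L$ is the near-diagonal lower bound. In the other case, $S_t\ge e^{-C\log L}$ on the whole torus.

DEFINITION 3.1 (Diagram). *Consider a tree with vertices $0,\dots,m$ and root $0$. Each edge is either* plain, *with a radius $\rho_{uv}>0$, or* marked, *with an orientation and a duration $t_{uv}\in(0,1]$. Let $k$ be a known Borel function with $|k(x_0,\dots,x_m)|\le\prod_{\rm plain}\chi_{\rho_{uv}}(x_u,x_v)$. The associated diagram is the function*

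$$D(x_0)=\int k(x_0,\dots,x_m)\prod_{\rm marked}E_{t_{uv}}(x_u,x_v)\,\mathrm dx_1\cdots\mathrm dx_m .$$

*Its* degree *is the number of marked edges.*

Integrating from the leaves to the root shows that a diagram of degree $n$ satisfies $|D|\le\eta^n$. The same argument shows that a negligible change in the kernel of an edge has a negligible effect on $D$. By (T), an edge carrying $S_t$ may be treated as a plain edge, at the cost of a factor $L^C$ and a negligible error.

A typical example is $S_t[(E_ug)^2]$. A direct simulation of it would use two independent continuations from the same random point.

**3.2. Main result: the resampler.** Let $\mathbb E_x$ denote expectation for the process with semigroup $P$ started at $x$.

THEOREM 3.2. *Let $D$ be a diagram of bounded size, and let $\eta$ be small enough. There is a known functional $F$, depending on finitely many values of one path on $[0,1]$, such that*

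$$\|F\|_\infty\le L^C,\qquad \sup_{P\in\mathcal U}\ \sup_{x\in\mathbb T}\big|\mathbb E_x[F(X)]-D(x)\big|\le L^C\eta^K .$$

*The constant $C$ does not depend on the radii or durations of $D$.*

**3.3. Proof of Theorem 3.2.** We first detach each marked edge from the tree, then replace it by probes, and finally visit the probes with one path.

A *local term* centred at $c\in\mathbb T$ is a number

$$\ell=\iint\phi(x,y)E_s(x,y)\,\mathrm dx\,\mathrm dy,\qquad s\le L^{-3}.$$

Here, with $\rho_0=4L\sqrt s$, the function $\phi$ is known, supported in $B(c,\rho_0/2)^2$, and satisfies $\phi\lesssim|B_{\rho_0}|^{-1}$.

LEMMA 3.3. *Let $0<t\le1$. Up to a negligible kernel, $E_t$ is a sum of at most $L^C$ kernels of the following two kinds:*

*(a) products $S_{u_0}E_{s_1}S_{u_1}\cdots E_{s_j}S_{u_j}$ with $2\le j\le K$, where $S_0=\mathrm{Id}$;*

*(b) kernels $(x,y)\mapsto\int\chi_{\rho'}(x,c)\chi_{\rho''}(c,y)\,\ell_{x,c,y}\,\mathrm dc$, where $\ell_{x,c,y}$ is a local term centred at $c$ whose duration does not depend on $(x,c,y)$.*

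*Proof.* Let $\delta=2^{-q}t$, with $q$ an integer of order $CL$. By Lemma A.1(iii), the kernel

$$P_t-S_\delta P_{t-2\delta}S_\delta=E_\delta P_{t-\delta}+S_\delta P_{t-2\delta}E_\delta$$

is negligible. Divide $[\delta,t-\delta]$ into consecutive intervals of lengths $\delta,2\delta,\dots,t/4,t/4,\dots,2\delta,\delta$, and cut each into $\lceil L^3\rceil$ equal pieces. There are $N\lesssim1$ pieces. A piece of length $s$ has $s\le L^{-3}$ and lies at distance at least $s$ from both $0$ and $t$.

Factor $P_{t-2\delta}$ along these pieces, write $P_s=S_s+E_s$ in each factor, and expand. The term with no factor $E$ is $S_t$. The terms with more than $K$ such factors have total norm at most $\sum_{j>K}N^j\Lambda^{j+1}\eta^j$, which is negligible. Those with $2$ to $K$ factors are of kind (a).

The remaining terms are

$$\iint S_u(x,x')E_s(x',y')S_v(y',y)\,\mathrm dx'\mathrm dy',\qquad u,v\ge s.$$

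Truncate the three kernels using (T), and insert $1=\int\chi_{L\sqrt s}(c,x')\,\mathrm dc$. The coefficient of $E_s(x',y')$ is then supported in $B(c,2L\sqrt s)^2$ and is

$$\lesssim\chi_{2L\sqrt u}(x,c)\,\chi_{3L\sqrt v}(c,y)\,|B_{\rho_0}|^{-1}.$$

This gives kind (b). ∎

A *probe* of radius $\rho$ centred at $c$ is a number

$$\Gamma=\iiint\psi(w,x,y)P_T(w,x)P_t(x,y)\,\mathrm dw\,\mathrm dx\,\mathrm dy,\qquad T,t\le C/\log L,$$

where $\psi$ is known, $\psi\lesssim|B_\rho|^{-1}\mathbf 1_{w,y\in B(c,\rho)}$, and

$$\int\psi(w,x,y)S_T(w,x)S_t(x,y)\,\mathrm dx=0\quad\text{for all }w,y. \tag{3.1}$$

We call $w$, $x$ and $y$ its entry, midpoint and exit. A *quadratic term* is a number $Q=\iiint\varphi\,E_T(w,x)E_t(x,y)$, where $\varphi$ is known and obeys the same bound as $\psi$.

LEMMA 3.4. *Up to a negligible error, a local term is a sum of at most $L^C$ probes and quadratic terms with the same centre. Their radii and durations depend on the local term only through $s$.*

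*Proof.* Write $u\equiv v$ when $u-v$ is such a sum, up to a negligible error. Let $e_t(x,y)=E_t(x,y)/S_t(x,y)$.

*Step 1: a triangle identity.* Let $m(w,x,y)$ be known, supported in $B(c,\rho)^3$, with

$$m\lesssim|B_\rho|^{-1}S_T(w,x)S_t(x,y).$$

Put $\varphi=m/(S_T(w,x)S_t(x,y))$ and $\bar\varphi(w,y)=\int m\,\mathrm dx/S_{T+t}(w,y)$. Since $\bar\varphi$ is an average of $\varphi$ over the midpoint, $\psi=\varphi-\bar\varphi$ defines a probe. By the Chapman–Kolmogorov equation, its value is

$$\Gamma=\iiint m\,\big[(1+e_T(w,x))(1+e_t(x,y))-1-e_{T+t}(w,y)\big].$$

The product $e_Te_t$ contributes a quadratic term. Hence

$$\iiint m\,\big[e_T(w,x)+e_t(x,y)-e_{T+t}(w,y)\big]\equiv0. \tag{3.2}$$

*Step 2: two consequences.* Let $\rho_j=\min(2^j\rho_0,\sqrt d)$ and $T_j=T(\rho_j)$. Let $\lambda_j$ be the uniform density on $B(c,\rho_j)$. For a signed density $\xi$, put

$$A_j(T,\xi)=\iint\lambda_j(w)\,\xi(y)\,e_T(w,y)\,\mathrm dw\,\mathrm dy.$$

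Suppose that $J(x,y)$ is supported in $B(c,\rho_j)^2$, with $J\lesssim|B_{\rho_j}|^{-1}S_t$ and $t\le T_j$. Let $J^-$ and $J^+$ be its first and second marginals. By (L), we may take $m=\lambda_j(w)J(x,y)$ in (3.2). This gives

$$\iint Je_t\equiv A_j(T_j+t,J^+)-A_j(T_j,J^-). \tag{3.3}$$

Next suppose that $\xi$ is supported in $B(c,\rho_j)$, with $\xi\lesssim|B_{\rho_j}|^{-1}$ and $\int\xi=0$. We claim that

$$A_j(T,\xi)\equiv A_{j+1}(T_{j+1},\xi)\qquad\text{for }T_j\le T\le2T_j. \tag{3.4}$$

Apply (3.2) twice:

- to $\lambda_{j+1}(w)\lambda_j(x)\xi(y)$, with durations $(3T_{j+1}-T,\,T)$;
- to $\lambda_{j+1}(w)\lambda_{j+1}(x)\xi(y)$, with durations $(2T_{j+1},\,T_{j+1})$.

Both choices are allowed by (L). In each case the first term of (3.2) vanishes, because $\int\xi=0$. Thus both sides of (3.4) are $\equiv A_{j+1}(3T_{j+1},\xi)$.

*Step 3: iteration over scales.* Let $\widetilde S_t$ be $S_t$ restricted to $|x-y|\le L\sqrt t$ and renormalized to be a Markov kernel. Since $E_t1=0$, property (T) shows that

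$$\int\widetilde S_t(x,y)\,e_t(x,y)\,\mathrm dy\quad\text{is negligible.} \tag{3.5}$$

Apply (3.3) with $j=0$ to

$$J(x,y)=\phi(x,y)S_s(x,y)-\widetilde S_s(x,y)\int\phi(x,y')S_s(x,y')\,\mathrm dy'.$$

Here $J^-=0$, so $\xi_0:=J^+$ has integral zero. By (3.5), $\ell\equiv A_0(T_0+s,\xi_0)$. Moreover $\xi_0\lesssim|B_{\rho_0}|^{-1}$ and $\|\xi_0\|_1\lesssim1$.

Set $t_j=(\rho_j/L)^2$ and $\xi_{j+1}=\xi_j\widetilde S_{t_j}$. Then $\xi_{j+1}$ has integral zero and is supported in $B(c,\rho_{j+1})$. Its $L^1$ norm is at most $\|\xi_0\|_1$, and

$$|\xi_{j+1}|\le Ct_j^{-d/2}\|\xi_0\|_1\lesssim|B_{\rho_{j+1}}|^{-1},$$

uniformly in $j$. Use (3.4), and then (3.3) and (3.5) at level $j+1$ with $J=\xi_j(x)\widetilde S_{t_j}(x,y)$. We obtain

$$A_j(T,\xi_j)\equiv A_{j+1}(T_{j+1},\xi_j)\equiv A_{j+1}(T_{j+1}+t_j,\xi_{j+1}).$$

After $N=\lceil2L^4\rceil$ iterations, $\ell\equiv A_N(T,\xi_N)$ for some $T\in[T_N,2T_N]$. By (L), this last quantity is $\lesssim\|\xi_N\|_1$.

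*Step 4: the last term is negligible.* By (T), $\xi_N$ differs negligibly in $L^1$ from $\xi_0S_u$, where $u=\sum_{j<N}t_j$. Let $j_0=\lceil L^2\rceil$.

If $\rho_{j_0}<\sqrt d$, then Lemma A.1(i) and $\int\xi_0=0$ give

$$\|\xi_0S_u\|_1\le\|\xi_0S_{t_{j_0}}\|_1\lesssim\big(\rho_0/\sqrt{t_{j_0}}\big)^{\alpha/2}\lesssim2^{-\alpha j_0/2}.$$

Otherwise $u\ge L^2$. Since $S_1\ge1/C$, Doeblin's contraction gives $\|\xi_0S_u\|_1\lesssim e^{-L^2/C}$. Both bounds are negligible. ∎

LEMMA 3.5. *Consider a tree of bounded size with only plain edges, and a known function $k$ with $|k|\le\prod\chi_{\rho_{uv}}$. Let*

$$U(x_0)=\int k(\mathbf x)\prod_{i=1}^n\Gamma_i(\mathbf x)\,\mathrm dx_1\cdots\mathrm dx_m,\qquad n\le K.$$

*Here each $\Gamma_i$ is a probe centred at a vertex. Its function $\psi_i$ may depend on $\mathbf x=(x_0,\dots,x_m)$, but its radius and durations do not.*

*Then there is a known path functional $F\lesssim1$ such that, up to a negligible function, $\mathbb E_{x_0}[F]-U(x_0)$ is a linear combination of diagrams of bounded size and degree at least $n+1$. The absolute values of the coefficients have sum $\lesssim1$.*

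*Proof.* Attach each probe to its centre as a new leaf, by an edge whose radius is that of the probe. The enlarged tree has $q=m+n$ edges.

Its vertices can be ordered as $v_0,\dots,v_q$, starting from the root, and its edge radii can be listed as $r_1,\dots,r_q$, in such a way that

$$\text{every edge on the tree path from }v_{j-1}\text{ to }v_j\text{ has radius at most }r_j. \tag{3.6}$$

To see this, remove an edge of maximal radius. By induction, order the component of the root starting from the root, and the other component starting from any vertex. Concatenate the two lists, and assign the removed radius to the step joining them.

We now read a path in this order, starting at time $0$. To pass from $v_{j-1}$ to $v_j$, wait for a time $T(r_j)$. At an original vertex, record the position, which serves as both entry and exit. At a probe, record the entry, and then the midpoint and the exit after the two durations of the probe. The total time is at most $C/\log L\le1$.

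Evaluate at the recorded positions the function

$$F=\frac{k\,\prod_{i=1}^n\psi_i}{\prod_{j=1}^qS_{T(r_j)}(\text{exit of }v_{j-1},\ \text{entry of }v_j)} .$$

The numerator is $\lesssim\prod_j|B_{r_j}|^{-1}$. On its support, (3.6) shows that the two arguments of the $j$-th denominator are at distance at most $qr_j$. Property (L) therefore gives $F\lesssim1$.

By the Markov property and time homogeneity, $\mathbb E_{x_0}[F]$ is the integral of $F$ against a chain of kernels $P$. Expand each of the $q$ connecting kernels as $S+E$. When all of them are $S$, the denominator cancels and we obtain exactly $U(x_0)$.

Every other term contains a connecting kernel $E$. In such a term, also expand the two kernels of each probe. The midpoint of a probe occurs only in these two kernels and in its own function $\psi_i$. By (3.1), the contribution in which both are $S$ vanishes. Every surviving term thus contains one $E$ for each probe, and at least one more. By (T) and the bound on $F$, it is $L^C$ times a diagram of degree at least $n+1$, up to a negligible error. ∎

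*End of the proof of Theorem 3.2.* We use descending induction on the degree $n$. If $n\ge K$, take $F=0$.

If $n<K$, apply Lemma 3.3 to every marked edge. Any term containing a kernel of kind (a) gives a diagram of degree at least $n+1$. The other terms consist of a tree with plain edges, carrying $n$ local terms. Apply Lemma 3.4 to each of these.

By (3.1), a probe is a sum of three branches attached to its centre, each with at least one marked edge. A quadratic term is a branch with two marked edges. Hence every product containing a quadratic term has degree at least $n+1$. Products of $n$ probes are handled by Lemma 3.5.

Thus, up to a negligible function, $D(x)$ equals $\mathbb E_x[F']$ plus a combination of diagrams of higher degree. We have $F'\lesssim1$, the coefficients have total size $\lesssim1$, and the new trees have bounded size. There are at most $K$ rounds, so the induction closes. ∎

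## 4. Convergence analysis

**4.1. Main result: error estimate.**

THEOREM 4.1. *Under Assumptions 2.1, 2.2 and 2.4, for every $d\ge1$ and $\alpha\in(0,1]$, the output of Algorithm 1 satisfies*

$$\lim_{M\to\infty}\ \sup_{P\in\mathcal M,\ \nu}\ M\,\mathbb E\Big|\widehat\Psi-\frac1M\sum_{m=1}^MH_y(X^m)\Big|^2=0 .$$

By (2.4), $\mathbb E[H_y(X)]=\Psi$. The estimator therefore behaves like plain Monte Carlo for the equation linearized at its exact, unknown solution.

COROLLARY 4.2. *Under the same assumptions, let $\sigma^2=\operatorname{Var}H_y(X)$. Then $M\,\mathbb E|\widehat\Psi-\Psi|^2-\sigma^2\to0$ uniformly in $(P,\nu)$, and $\sqrt M(\widehat\Psi-\Psi)$ converges in law to $\mathcal N(0,\sigma^2)$. Moreover, $\sigma^2$ is bounded in terms of $\|g\|_\infty$, $\|f\|_\infty$, $\|\partial_yf\|_\infty$ and the mass of $\mu$ only.*

The last assertion holds because these four quantities bound $y$ and $H_y$.

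**4.2. Expansions of the solution.** We keep the notation of Subsection 3.1. A function $v$, depending on $P\in\mathcal U$, has an *expansion of mass $A$* if, up to a negligible function, it is an integral of diagrams of bounded size against a known signed measure of total variation at most $A$. We only use masses $A\lesssim1$. Theorem 3.2 then provides a known functional $F$ such that

$$F\lesssim A,\qquad \mathbb E_x[F]-v(x)\ \text{ is negligible.} \tag{4.1}$$

All families below are Borel in their parameters. The constructions of Section 3 preserve this property, since they consist of explicit formulas and comparisons of radii.

Expansions can be added and integrated. They can be multiplied by gluing trees at their roots, and the masses then multiply. Multiplication by a known bounded function increases the mass by at most a constant factor. Applying $E_t$, $P_t$, or a known kernel bounded by $CS_t$ or $C\chi_\rho$, adds a new root and multiplies the mass by at most $L^C$.

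Define $\mathbf S$ and $\mathbf E$ in the same way as $\mathbf P$. For a known bounded $\beta$, the Neumann series gives $(\mathrm{Id}-\mathbf S\beta)^{-1}=\mathrm{Id}+\mathbf V$, where

$$(\mathbf Vv)_t=\int_{(t,1)}V_{t,s}v_s\,\mu(\mathrm ds),\qquad |V_{t,s}|\le CS_{s-t},$$

and the kernels $V_{t,s}$ are known. Also,

$$(\mathrm{Id}-\mathbf P\beta)^{-1}=\sum_{j\ge0}\big((\mathrm{Id}+\mathbf V)\mathbf E\beta\big)^j(\mathrm{Id}+\mathbf V), \tag{4.2}$$

and the terms with $j\ge K$ have a negligible sum. Both resolvents thus preserve expansions that are uniform in $t$, and multiply the mass by at most $L^C$.

LEMMA 4.3. *Let $\Delta=y-\bar y$. Then $\|\Delta\|_\infty\le C_1\eta$ for a constant $C_1$. The functions $\Delta_t$ and $f(y)_t$ have expansions of mass $\lesssim1$, uniformly in $t\in I$.*

*Proof.* Subtracting the equations for $y$ and $\bar y$ gives

$$\Delta=E_{1-\cdot}\,g+\mathbf Ef(y)+\mathbf S\big(f(y)-f(\bar y)\big).$$

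The bound follows from Gronwall's lemma. With $\beta=\partial_yf(\bar y)$, the same identity says that $\Delta$ is a fixed point of

$$\Theta(h)=(\mathrm{Id}+\mathbf V)\big[E_{1-\cdot}\,g+\mathbf Ef(\bar y+h)+\mathbf SR_{\bar y}(h)\big].$$

On the ball of radius $2C_1\eta$, this map is $C\eta$-Lipschitz. Replacing $f$ by its Taylor polynomial of order $K+1$ at $\bar y$ changes it there by $O(\eta^{K+1})$. The iterates of the modified map, started at $0$, therefore stay in the ball, and the $K$-th is within $C\eta^K$ of $\Delta$. This iterate is built from a bounded number of the operations listed above, so it has an expansion. Taylor's formula then gives the assertion for $f(y)$. ∎

Lemma 4.3 and (4.1) already yield the rate $M^{-1/2}$ up to logarithms. Stratification removes the logarithms. Partition $\mathbb T$ into cubes of side

$$r=1/\lceil e^{\sqrt L}\rceil .$$

Let $\Pi$ replace a function by its Lebesgue mean on each cube, and set $\Delta^\perp=(\mathrm{Id}-\Pi)\Delta$.

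LEMMA 4.4. *Let $\kappa=\alpha/(4K+4)$. For $t\in I$, the function $\Delta_t^\perp$ has an expansion of mass $\lesssim r^\kappa+\mathbf 1_{t>1-r}$.*

*Proof.* The kernel of $\Pi$ is at most $C\chi_{r\sqrt d}$, so a mass $\lesssim1$ is always available. We first show that if $v$ has an expansion of mass $\lesssim1$ and $r\le u\le1$, then $(\mathrm{Id}-\Pi)P_uv$ has one of mass $\lesssim r^\kappa$.

Put $u_j=r^{2-j/(K+1)}$ for $0\le j\le K$, so that $u_1+\dots+u_K<r$. Let $W_j=E_{u_1}\cdots E_{u_{j-1}}$, with $W_1=\mathrm{Id}$, and let $v_j=P_{u-u_1-\dots-u_j}v$. By telescoping,

$$P_uv=\sum_{j=1}^KW_jS_{u_j}v_j+W_{K+1}v_K,$$

and the last term is negligible. Since $(\mathrm{Id}-\Pi)W_j$ annihilates constants,

$$\big[(\mathrm{Id}-\Pi)W_jS_{u_j}v_j\big](x)=\iint\big[(\mathrm{Id}-\Pi)W_j\big](x,\mathrm dx')\,\big(S_{u_j}(x',w)-S_{u_j}(x,w)\big)\,v_j(w)\,\mathrm dw .$$

By (T), we may restrict the integral to $|x-x'|\le CL\sqrt{u_{j-1}}$ and $|x'-w|\le2L\sqrt{u_j}$. There, Lemma A.1(ii) shows that the known difference of kernels is

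$$\lesssim(u_{j-1}/u_j)^{\alpha/4}\chi_{2L\sqrt{u_j}}(x',w)=r^\kappa\chi_{2L\sqrt{u_j}}(x',w).$$

This proves the claim.

Now let $t\le1-r$, and apply the claim to each term of (2.1). The dates in $(t,t+r)$ are not covered. They have total weight $r$ in the Lebesgue case, and there are none in the discrete case once $r$ is small. Hence $(\mathrm{Id}-\Pi)y_t$ has an expansion of mass $\lesssim r^\kappa$. Taking $P=S$ shows that the known function $(\mathrm{Id}-\Pi)\bar y_t$ is $\lesssim r^\kappa$. Subtracting completes the proof. ∎

**4.3. Proof of Theorem 4.1.** Take $\eta=M^{-\gamma}$ and $K=\lceil1/\gamma\rceil$. Negligible quantities are then $o(M^{-1/2})$. Furthermore, $r^{-1}=M^{o(1)}$ and $L^Cr^\kappa\to0$ for every fixed $C$.

The estimator constructed below is bounded whatever the data. By Proposition 2.5, we may therefore condition on the first part of the sample and assume that $P\in\mathcal U$.

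*Step 3 of the algorithm.* For a cube $\mathcal H$, the kernel $(x,w)\mapsto\mathbf 1_{\mathcal H}(w)$ is at most $\chi_{\sqrt d}=1$. Hence the constant function $\int_{\mathcal H}\Delta_t$ has an expansion of mass $\lesssim1$. Average the functional given by (4.1) over the second part of the sample, multiply by $r^{-d}$, and clip to $[-C_1\eta,C_1\eta]$.

Doing this for all $r^{-d}$ cubes gives a piecewise constant function $\widehat\Delta_t$. Its error $\varepsilon_t=\Pi\Delta_t-\widehat\Delta_t$ satisfies

$$\mathbb E\|\varepsilon_t\|_\infty^2\lesssim r^{-3d}/M .$$

Set $z=\bar y+\widehat\Delta$. Then $y-z=\Delta^\perp+\varepsilon$, and both terms are $O(\eta)$. Since $R_z$ is $C\eta$-Lipschitz on arguments of this size,

$$\mathbb E\big|\mathcal R_z(y-z)-\mathcal R_z(\Delta^\perp)\big|^2\le C\eta^2\,\mathbb E\Big(\int\|\varepsilon_t\|_\infty\,\mu(\mathrm dt)\Big)^2\lesssim\frac{\eta^2r^{-3d}}M. \tag{4.3}$$

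This is $o(1/M)$.

*Step 4 of the algorithm.* Condition also on the second part of the sample, so that $z$ is known. Up to a negligible error, $R_z(\Delta^\perp)$ is a polynomial in $\Delta^\perp$ with known bounded coefficients and no constant term. By Lemma 4.4, it has an expansion of mass $\lesssim r^\kappa+\mathbf 1_{t>1-r}$.

We have $\mu((1-r,1))\le r$ for small $r$. It follows from (4.2) that $(\mathrm{Id}-\mathbf P\beta)^{-1}\mathbf PR_z(\Delta^\perp)$ has an expansion of mass $\lesssim r^\kappa$. Apply (4.1) at time $0$ and integrate against $\nu$. We obtain a known functional $F$ with

$$\|F\|_\infty=o(1),\qquad \mathbb E[F(X)]=\mathcal R_z(\Delta^\perp)+o(M^{-1/2}). \tag{4.4}$$

*Conclusion.* Let $G=H_z+F-H_y$. Since $\|z-y\|_\infty\le C\eta$, we have $\|G\|_\infty=o(1)$. Given the first two parts, the average of $G$ over the third part therefore has variance $o(1/M)$. By (2.4) and (4.4), its conditional mean is

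$$\mathcal R_z(\Delta^\perp)-\mathcal R_z(y-z)+o(M^{-1/2}),$$

whose mean square is $o(1/M)$ by (4.3).

Finally, the third part has size $M_3\sim M$. The averages of $H_y$ over this part and over the whole sample differ in mean square by $\sigma^2(1/M_3-1/M)=o(1/M)$. All bounds are uniform in $(P,\nu)$. ∎

## 5. Lower bounds

In this section $g(x)=\sin(2\pi x^{(1)})$, where $x^{(1)}$ is the first coordinate, and $G_t$ is the Brownian semigroup on $\mathbb T$. The constants $c,C>0$ may depend on $d$.

**5.1. Time homogeneity cannot be dropped.** Take $\mu=\delta_{1/2}$, and $f(y)=y^2-y$ on $[-1,1]$. Then

$$\Psi=\mathbb E\big[(\mathbb E[g(X_1)\mid X_{1/2}])^2\big].$$

THEOREM 5.1. *Let $\mathrm dX_t=b(t,X_t)\mathrm dt+\mathrm dW_t$ with $X_0=0$. For $M$ large, every estimator $\widehat\Psi$ based on $M$ paths satisfies*

$$\sup_{|b|\le1}\mathbb E|\widehat\Psi-\Psi|^2\ge c\,M^{-16/(d+4)}.$$

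For $d>12$ this rules out the Monte Carlo rate. Theorem 4.1 attains that rate for the same equation when $b$ does not depend on time.

*Proof.* Let $r=1/\lceil M^{2/(d+4)}\rceil$ and $t_1=\frac12+r^2$. Let $q$ be the density of $W_{t_1}$ on $\mathbb T$. It is smooth and bounded below, uniformly in $r$.

Fix a non-zero smooth function $\phi$ with integral zero, supported in the open unit cube. Let $x_k$ run over the grid of mesh $r$. For signs $\theta_k=\pm1$, put

$$\phi_k(x)=\frac{\phi((x-x_k)/r)}{q(x)},\qquad h=1+c_0r\sum_k\theta_k\phi_k .$$

For small $c_0$ we have $\frac12\le h\le\frac32$ and $|\nabla h|\le\frac12$. Also $\int hq=1$. The law with density $h(X_{t_1})$ with respect to Wiener measure is that of a diffusion with drift $\mathbf 1_{t<t_1}\nabla\log G_{t_1-t}h$, which is bounded by $1$. Denote its value by $\Psi_\theta$, and the value for $b=0$ by $\Psi_0$.

Take independent uniform signs. Let $\mathsf L$ be the likelihood ratio of the resulting mixture for $M$ paths, with respect to $b=0$. With $\omega_k=c_0^2r^2\int\phi_k^2q\le Cr^{d+2}$,

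$$\mathbb E_{b=0}[\mathsf L^2]=\mathbb E_{\theta,\theta'}\Big(1+\sum_k\theta_k\theta_k'\omega_k\Big)^M\le\exp\big(CM^2r^{d+4}\big)\le C. \tag{5.1}$$

Let $v=G_{1-t_1}g$ and $\bar v=G_{r^2}v$. Under the model $\theta$, we have $y_{1/2}=G_{r^2}(hv)/G_{r^2}h$, and

$$\Psi_\theta=\mathbb E\big[2\bar v(X_{1/2})g(X_1)-\bar v(X_{1/2})^2\big]+\mathbb E\big[(y_{1/2}-\bar v)^2(X_{1/2})\big].$$

The first term is affine in $\theta$, and its average is $\Psi_0$. The average of the second is at least $cr^2\sum_k\int\zeta_k^2$, where

$$\zeta_k(x)=\operatorname{Cov}\big(\phi_k(x+rZ),\,v(x+rZ)\big)$$

and $Z$ is standard Gaussian. Uniformly for $\xi$ in the unit cube,

$$\zeta_k(x_k+r\xi)=r\,\frac{\partial_1v(x_k)}{q(x_k)}\,\mathbb E\big[Z^{(1)}\phi(\xi+Z)\big]+O(r^2).$$

The last expectation is an analytic function of $\xi$ with non-zero Fourier transform, so it does not vanish identically on the cube. Moreover $|\partial_1v(x_k)|\ge c$ for a fixed proportion of the indices $k$. Hence $\sum_k\int\zeta_k^2\ge cr^2$, and $\mathbb E_\theta\Psi_\theta-\Psi_0\ge cr^4$.

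Suppose that $\widehat\Psi$ has mean squared error at most $\delta^2$ in all these models. Its mean under the mixture is within $\delta$ of $\mathbb E_\theta\Psi_\theta$. By (5.1) and the Cauchy–Schwarz inequality, that mean is also within $C\delta$ of $\Psi_0$. Thus $\delta\ge cr^4$, which is the claim. ∎

**5.2. The value function remains hard to estimate.**

PROPOSITION 5.2. *Let $f=0$ and $\mathrm dX_t=b(X_t)\mathrm dt+\mathrm dW_t$, with $X_0=(\frac12,\dots,\frac12)$. For $M$ large, every estimator of $y_{1/2}(0)=P_{1/2}g(0)$ has mean squared error at least $cM^{-4/d}$ for some drift with $|b|\le1$.*

*Proof.* Let $r=M^{-1/d}$. Compare $b=0$ with the drift equal to the first unit vector on $B(0,r)$ and to zero elsewhere. Brownian motion started at $X_0$ spends expected time at most $Cr^d$ in this ball before time $1$. By Girsanov's theorem, the Kullback–Leibler divergence between the two laws of the root sample is at most $C$.

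By Itô's formula, the two values of $P_{1/2}g(0)$ differ by

$$\mathbb E\int_0^{1/2}\mathbf 1_{B(0,r)}(X_t)\,\partial_1G_{1/2-t}\,g(X_t)\,\mathrm dt,$$

where $X$ is the perturbed diffusion started at $0$. The derivative is at least $c$ on the ball, and $X$ stays in the ball for a time $r^2$ with probability at least $c$. The difference is therefore at least $cr^2$. Le Cam's two-point argument concludes the proof. ∎

## Appendix A. Technical results

**A.1. Kernel estimates.**

LEMMA A.1. *Let $P,S\in\mathcal M$, $E_t=P_t-S_t$ and $0<\delta\le t\le1$. With $C=C(d,\alpha,\Lambda)$:*

*(i)* $\displaystyle\int\big(|P_t(x,w)-P_t(x',w)|+|P_t(w,x)-P_t(w,x')|\big)\mathrm dw\le C\big(|x-x'|/\sqrt t\big)^{\alpha/2}$;

*(ii)* $|P_t(x,y)-P_t(x',y')|\le Ct^{-d/2}\big((|x-x'|+|y-y'|)/\sqrt t\big)^{\alpha/2}$;

*(iii)* $\|E_\delta P_t\|+\|P_tE_\delta\|\le C(\delta/t)^{\alpha/8}$.

*Proof.* (i) We may assume that $h=|x-x'|/\sqrt t$ lies in $(0,1)$. At time $u=ht$, (2.3) and elementary estimates for Gaussian densities bound the left side by

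$$C\big(u^{\alpha/2}+|x-x'|/\sqrt u+|x-x'|^\alpha\big)\le Ch^{\alpha/2}.$$

Composing with $P_{t-u}$ costs at most a factor $\Lambda$.

(ii) Apply (i) at time $t/2$, and compose with $P_{t/2}\le Ct^{-d/2}$.

(iii) We have $\int E_\delta(x,w)\,\mathrm dw=0$, and (2.3) gives $|\int E_\delta(w,y)\,\mathrm dw|\le2\Lambda\delta^{\alpha/2}$. Subtract $P_t(x,y)$ inside the integrals defining $E_\delta P_t(x,y)$ and $P_tE_\delta(x,y)$. By (ii), both kernels are then bounded by $Ct^{-d/2}(\delta/t)^{\alpha/4}$. They are also bounded by $C\mathsf g_{\Lambda(t+\delta)}(y-x)$. Take the geometric mean of the two bounds and integrate in either variable. ∎

**A.2. Proof of Proposition 2.5.** Set

$$h=1/\lceil M^{1/(16d)}\rceil,\qquad \tau=M^{-\alpha/(32d(d+3))}.$$

Partition $\mathbb T\times\mathbb T$ into cubes of side $h$, and compute the empirical frequencies of the pair $(X_{1/2},X_{1/2+\tau})$. Select $S\in\mathcal M$ and an initial law whose cell probabilities are all within $M^{-1/4}$ of these frequencies. If there is no such choice, select a fixed model. Only finitely many histograms are possible, so the selection is measurable.

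By Hoeffding's inequality, the true model is a candidate outside an event of probability at most $e^{-M^{1/3}}$. We work off this event.

The pair has density $q(x)P_\tau(x,y)$, where $q=\nu P_{1/2}$ lies between $1/C$ and $C$. By Lemma A.1(ii), this density oscillates by at most $C\tau^{-d/2-1/4}h^{\alpha/2}$ on a cell. The same holds for the selected model. The two pair densities, and hence their first marginals, therefore differ uniformly by at most

$$2M^{-1/4}h^{-2d}+C\tau^{-d/2-1/4}h^{\alpha/2}.$$

Dividing by the marginals gives

$$\sup_{x,y}|P_\tau(x,y)-S_\tau(x,y)|\le C\tau^{-d-1}M^{-\alpha/(32d)}=C\tau^2. \tag{A.1}$$

Let $\bar a$ be the matrix field of $S$. By (2.3) and (A.1), $\|\mathsf g_{\tau a(y)}-\mathsf g_{\tau\bar a(y)}\|_1\le C\tau^{\alpha/2}$ for every $y$. By ellipticity and scaling, this $L^1$ distance is at least $|a(y)-\bar a(y)|/C$, up to a periodization error $Ce^{-1/(C\tau)}$. Thus $\|a-\bar a\|_\infty\le C\tau^{\alpha/2}$. Using (2.3) again, we get $\|E_t\|\le C\tau^{\alpha/2}$ for all $t\le\tau$.

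For $n\tau\le1$, (A.1) and the identity

$$E_{n\tau}=\sum_{j=0}^{n-1}P_{j\tau}E_\tau S_{(n-1-j)\tau}$$

give $\|E_{n\tau}\|\le C\tau$. Writing a general $t\le1$ as $n\tau+t'$ with $t'<\tau$, we conclude that $\|E_t\|\le C\tau^{\alpha/2}$. For $M$ large, this is at most $\tau^{\alpha/4}=M^{-\gamma}$. ∎
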